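# A Short Proof of the Mean and Covariance Formulas for Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning transfer matrix maps the eigencoefficients of a target function to those of the kernel regression predictor. The central theorem of Simon, Dickens and DeWeese gives its mean and covariance for a Haar-random design, through a derivation that rests on two further heuristic approximations. We give a short, complete proof that uses neither. One integration by parts over rotations produces an exact identity, and testing it against $t^3$, $1$ and $t$ gives concentration, the mean and the covariance. The error bounds are explicit and uniform over spectra, and the relative errors vanish whenever the original approximations are valid. One term of the printed covariance must be deleted, because it produces negative variances. We prove the theorem with this correction.

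## 1. Introduction

The predictions of kernel regression are linear in the target function. In the kernel eigenbasis they are described by one random matrix $T$, whose first two moments determine the bias, the variance and the test error.

Simon et al. (2021), hereafter SDD, express these moments through the "learnabilities" of the eigenmodes. Their conservation law (their Theorem 3.2) is a one-line trace computation. The substantial result, and our subject, is their Theorem 4.1 on the mean and covariance of $T$.

After modeling the design matrix as Haar-random, their derivation (a) removes one eigenmode and assumes that a resulting scalar concentrates, (b) argues by a cavity approximation that this scalar is the same for all modes, and (c) differentiates the approximate mean to find the covariance, case by case. The errors in these steps are not controlled. Rigorous treatments of related formulas use considerably more machinery.

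### 1.1. Summary of Paper

We replace steps (a–c) by one exact identity (Theorem 3.3). The idea is to center and rescale $T$ before averaging. The identity then contains a random coefficient $s$ that acts as a restoring force on the fluctuations. The conservation law and the relation $T^2=T$ bound $s$ from below *for every design*. The rest is Hölder's inequality.

We remove no mode or sample, and we need no concentration theorem, singular value estimate or stability analysis of a random fixed-point equation. The proof of the main result (Theorem 4.1) consists of Appendices A and B.1–B.3 and invokes no outside result.

We also compare the result with the printed statement. Section 4.1 shows that our hypothesis follows from the approximations of SDD. Section 4.2 shows that one term of their covariance is wrong, and that the rest of their theorem holds.

### 1.2. Related Work

Bordelon et al. (2020) derived the test error formula by methods of statistical physics. The journal version of SDD (Simon et al., 2023) retains the cavity argument and describes it as nonrigorous. Atanasov et al. (2024) give short asymptotic derivations that take free probability as an input.

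The closest rigorous result is that of Jacot et al. (2020). For Gaussian features, they find the mean predictor and its variance along each eigenfunction, using concentration of a Stieltjes transform and fixed-point arguments. Their bounds diverge as the ridge vanishes. Dereziński et al. (2020) find the ridgeless mean under a stable rank condition, using rank-one updates and the Hanson–Wright inequality.

Cheng & Montanari (2022), Misiakiewicz & Saeed (2024) and Cheng (2026) prove dimension-free risk formulas through resolvent estimates and concentration of quadratic forms. These much longer arguments also cover non-Gaussian features and give high-probability bounds on the risk, which we do not attempt.

From SDD we take the conservation law, the sign-flip symmetry and the absorption of the ridge into the spectrum. They also differentiate along a rotation in one covariance case (their Equations 70–71). Integration by parts through small rotations is a standard form of Stein's method (Stein, 1995; Meckes, 2008), and bounding moments by testing a Stein identity against odd powers follows Chatterjee (2007). What is new, to our knowledge, is the identity of Theorem 3.3 together with the pointwise bound of Lemma 3.2(c).

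## 2. Theoretical Setup

### 2.1. Setting and the Learning Transfer Matrix

Let $1\le n<M$ be the sizes of the training set and the input space. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$ hold the positive kernel eigenvalues, and let $\delta\ge0$ be the ridge. The $M\times n$ design matrix $\Phi$ lists the eigenfunctions at the training points and satisfies $\Phi^\top\Phi=MI$. A target with eigencoefficients $v$ is mapped to the predictor with eigencoefficients $\hat v=Tv$, where

$$T=\Lambda\Phi(\Phi^\top\Lambda\Phi+\delta I)^{-1}\Phi^\top. \tag{1}$$

As in Theorem 4.1 of SDD, expectations refer to the *Haar model*, in which $\Phi$ is uniform on the compact manifold $\{\Phi^\top\Phi=MI\}$. We use only that $U\Phi$ has the law of $\Phi$ for every orthogonal $U$.

By *the limit $M\to\infty$* we mean that $n$ and $\delta$ are fixed while the spectra, padded with zeros, converge in $\ell^1$ to a positive sequence $(\lambda_i)$. A bound on a moment in this limit is a bound on all its limit points.

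### 2.2. Learnability

The learnability of $v$ on a given training set is $v^\top Tv/v^\top v$. Define $C>0$, the predicted eigenmode learnabilities $L_i$, and $q$ by

$$\sum_i\frac{\lambda_i}{\lambda_i+C}+\frac\delta C=n,\qquad L_i=\frac{\lambda_i}{\lambda_i+C},\qquad q=n-\sum_iL_i^2. \tag{2}$$

The first equation has a unique solution by monotonicity. When $M\to\infty$, these quantities are computed from the limiting spectrum.

### 2.3. The Fluctuation Matrix

Suppose that $\delta=0$ and $M$ is finite. Put

$$L=\operatorname{diag}(L_i),\qquad N=I-L,\qquad W=LN=\operatorname{diag}(w_i),$$

so that $\operatorname{Tr}L=n$ and $\operatorname{Tr}W=q$. We define the *fluctuation matrix* $H$ by

$$T=L+LHN. \tag{3}$$

We will show that the entries of $H$ have size $q^{-1/2}$, whatever the spectrum. Four abbreviations will be used:

$$J=I-HL,\qquad S=HWH,\qquad R=HWLH,\qquad s=\operatorname{Tr}(WJ).$$

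## 3. Exact Theoretical Results

The results of this section are proved in Appendix A. We first recall the conservation law of SDD.

**Theorem 3.1** (Conservation of learnability). *For every design, the learnabilities of any orthogonal basis sum to $\operatorname{Tr}T$. This equals $n$ if $\delta=0$ and is less than $n$ if $\delta>0$.*

For an antisymmetric matrix $A$, let $D_A$ denote the derivative at $t=0$ along the rotation $\Phi\mapsto e^{tA}\Phi$.

**Lemma 3.2.** *Let $\delta=0$. For every design:*

*(a) $H$ is symmetric and $\operatorname{Tr}(WH)=0$.*

*(b) $S=I+HN-LH$ and $0\preceq R\preceq S$.*

*(c) $2s=q+\operatorname{Tr}(WS)\ge q$.*

*(d) $D_AH=JAH-HAJ^\top$.*

Property (b) controls the quadratic expressions $S$ and $R$ by a linear one, so estimating a moment of $H$ never requires a higher moment. Property (c) is the lower bound on the restoring force. Averaging property (d) gives our main tool.

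**Theorem 3.3** (Rotation identity). *Let $\delta=0$. Fix $x,y\in\mathbb R^M$, and put $h=x^\top Hx$ and $g=y^\top Hy$. For every $\psi\in C^1(\mathbb R)$,*

$$\mathbb E[s\,h\,\psi(g)]=\mathbb E[r\,\psi(g)]+2\,\mathbb E[\Gamma\,\psi'(g)], \tag{4}$$

*where*

$$r=x^\top(R-SL)x,\qquad \Gamma=(y^\top Jx)(x^\top Sy)+\big(y^\top(R-WH)x\big)(x^\top Hy).$$

For unit vectors and small $H$, we have $s\approx q$, $r=O(1)$ and $\Gamma\approx(x^\top y)^2$. Equation 4 then resembles Gaussian integration by parts with $\operatorname{Cov}[h,g]=2(x^\top y)^2/q$.

## 4. Approximate Theoretical Results

Appendix B turns this observation into error bounds in three steps:

1. The choice $\psi(t)=t^3$ shows that the entries of $H$ are $O(q^{-1/2})$ in fourth-moment norm.
2. The choices $\psi(t)=1$ and $\psi(t)=t$ give the mean and the covariance.
3. A shift of the eigenvalues restores the ridge.

**Theorem 4.1** (Statistics of the learning transfer matrix). *In the Haar model, suppose that either $\delta=0$ or $M\to\infty$, and that $q>300$. Then, for all indices,*

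$$\mathbb E[T_{ij}]=\delta_{ij}L_i\big(1+(1-L_i)\eta_i\big), \tag{5}$$

$$\operatorname{Cov}[T_{ij},T_{kl}]=\frac{L_i(1-L_j)L_k(1-L_l)}{n-\sum_aL_a^2}\big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+\theta_{ijkl}\big), \tag{6}$$

*with $|\eta_i|\le52/q$ and $|\theta_{ijkl}|\le600/\sqrt q$. The covariance is exactly zero if some index occurs an odd number of times among $i,j,k,l$.*

We have not optimized the constants. All constants implicit in $O(\cdot)$ below are absolute.

### 4.1. Scope of the Hypothesis

SDD work at $\delta=0$ and write $T_{ii}=\lambda_i/(\lambda_i+C_i)$ with $C_i$ random. Their approximations (a) and (b), combined with the conservation law, replace $C_i$ by $C$. This replacement is valid precisely when $q$ is large.

**Proposition 4.2.** *Along any sequence of finite ridgeless problems, each with a chosen index $i$, we have $C_i/C\to1$ in probability if and only if $q\to\infty$.*

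Thus, if the approximation of SDD is valid for even one mode, the errors $\eta$ and $\theta$ tend to zero uniformly over all modes. This proposition is not used to prove Theorem 4.1.

### 4.2. A Correction to the Printed Covariance

In place of the last factor of Equation 6, SDD print

$$\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\delta_{ij}\delta_{kl}.$$

The third term cannot be right, even to leading order. For any spectrum with $\lambda_1=\lambda_2=\lambda_3$, it gives

$$\operatorname{Var}[T_{11}+T_{22}+T_{33}]=(3-6)\,\frac{L_1^2(1-L_1)^2}{q}<0.$$

The term affects only covariances between diagonal entries. SDD compute these by subtracting products of approximate means from approximate second moments. The errors neglected in these two quantities can be as large as their difference.

Before this subtraction their formulas are accurate: both their theorem and ours give $\mathbb E[T_{ii}T_{kk}]=L_iL_k(1+O(1/q))$. Hence Theorem 4.1 confirms, with relative error $O(q^{-1/2})$, every mean and every uncentered second moment asserted by SDD, and every covariance other than those between diagonal entries. For those it supplies the correct value.

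### 4.3. MSE and the Variance of the Predictor

Take $\delta=0$ and $M$ finite, and put $B=\sum_j(1-L_j)^2v_j^2$. By Equation 5, the squared bias is $B(1+O(1/q))$. Distinct entries in a row of $T$ are exactly uncorrelated, so Equation 6 gives

$$\operatorname{Var}[\hat v_i]=\frac{L_i^2}{q}\big(B+(1-L_i)^2v_i^2\big)\big(1+O(q^{-1/2})\big).$$

We sum over $i$, using $\sum_iL_i^2=n-q$ and $\sum_iL_i^2(1-L_i)^2v_i^2\le B$. This yields the formula of Bordelon et al. (2020), uniformly over targets:

$$\mathbb E|v-\hat v|^2=\frac nq\,B\,\big(1+O(q^{-1/2})\big).$$

## 5. Verification in a Solvable Case

For $\Lambda=I$ and $\delta=0$, the matrix $T$ is a uniformly random orthogonal projection of rank $n$. Here $q=Mw$, with $w=\frac nM(1-\frac nM)$. The entry $T_{11}$ has the $\mathrm{Beta}(\frac n2,\frac{M-n}2)$ law, which gives the first row below. The other rows follow by symmetry from $\operatorname{Tr}T=n$ and $\sum_jT_{1j}^2=T_{11}$.

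| Quantity | Exact | Leading term of Equation 6 | Printed in SDD |
|---|---|---|---|
| $\operatorname{Var}[T_{11}]$ | $\frac{2w}{M+2}$ | $\frac{2w}M$ | $\frac wM$ |
| $\operatorname{Cov}[T_{11},T_{22}]$ | $-\frac{2w}{(M-1)(M+2)}$ | $0$ | $-\frac wM$ |
| $\operatorname{Var}[T_{12}]$ | $\frac{Mw}{(M-1)(M+2)}$ | $\frac wM$ | $\frac wM$ |

The factor 2 in the first row also agrees with the variance formula of Jacot et al. (2020) at positive ridge.

## 6. Conclusions

In the Haar model, the mean and covariance of the learning transfer matrix follow from rotation invariance and the ridgeless relations $\operatorname{Tr}T=n$ and $T^2=T$. SDD use the conservation law to fix the constant $C$ after assuming concentration. Applied before averaging, the same law helps prove that concentration. Whether a given kernel and data distribution behave like the Haar model is a separate question, which we do not address.

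## References

Atanasov, A., Zavatone-Veth, J. A., and Pehlevan, C. Scaling and renormalization in high-dimensional regression. arXiv:2405.00592, 2024.

Bordelon, B., Canatar, A., and Pehlevan, C. Spectrum dependent learning curves in kernel regression and wide neural networks. In *International Conference on Machine Learning*, 2020.

Chatterjee, S. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138, 2007.

Cheng, C. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

Cheng, C. and Montanari, A. Dimension free ridge regression. arXiv:2210.08571, 2022.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

Jacot, A., Şimşek, B., Spadaro, F., Hongler, C., and Gabriel, F. Kernel alignment risk estimator: Risk prediction from training data. arXiv:2006.09796, 2020.

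Meckes, E. Linear functions on the classical matrix groups. *Transactions of the American Mathematical Society*, 360, 2008.

Misiakiewicz, T. and Saeed, B. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

Simon, J. B., Dickens, M., and DeWeese, M. R. A theory of the inductive bias and generalization of kernel regression and wide neural networks. arXiv:2110.03922, first posted 2021. Our numbering refers to the version with this title.

Simon, J. B., Dickens, M., Karkada, D., and DeWeese, M. R. The eigenlearning framework: A conservation law perspective on kernel regression and wide neural networks. *Transactions on Machine Learning Research*, 2023.

Stein, C. The accuracy of the normal approximation to the distribution of the traces of powers of random orthogonal matrices. Technical report, Stanford University, 1995.

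## A. Proofs: Exact Results

### A.1. Proof of Theorem 3.1 (Conservation of learnability)

This is the argument of SDD. The sum of $v^\top Tv/v^\top v$ over an orthogonal basis is $\operatorname{Tr}T$. By cyclicity, $\operatorname{Tr}T=\sum_{a=1}^n\kappa_a/(\kappa_a+\delta)$, where the $\kappa_a>0$ are the eigenvalues of $\Phi^\top\Lambda\Phi$. ∎

### A.2. Proof of Lemma 3.2

Rescaling $\Lambda$ changes neither $T$ nor $L$. We may therefore assume $C=1$, so that $\Lambda=LN^{-1}$. Put

$$Z=\Phi(\Phi^\top\Lambda\Phi)^{-1}\Phi^\top=\Lambda^{-1}T=N+NHN.$$

**Property (a).** Since $Z$ is symmetric, so is $H$. Also, $\operatorname{Tr}(WH)=\operatorname{Tr}T-\operatorname{Tr}L=0$.

**Property (b).** Equation 1 gives $T^2=T$, so

$$0=T(I-T)=L(I+HN)(I-LH)N.$$

Cancel the outer factors and expand to obtain the formula for $S$. The inequalities follow from $0\preceq WL\preceq W$.

**Property (c).** By definition, $s=q-\operatorname{Tr}(WLH)$. Properties (a) and (b) give

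$$0\le\operatorname{Tr}(WS)=q+\operatorname{Tr}\big(W(I-2L)H\big)=2s-q.$$

**Property (d).** Differentiating the definition of $Z$ gives

$$D_AZ=AZ-ZA-Z(\Lambda A-A\Lambda)Z=(I-Z\Lambda)AZ-ZA(I-\Lambda Z).$$

We have $I-\Lambda Z=J^\top N$ and $Z=(J^\top+H)N$. Substituting these and their transposes yields

$$D_AH=JA(J^\top+H)-(J+H)AJ^\top=JAH-HAJ^\top.\qquad∎$$

### A.3. Proof of Theorem 3.3 (Rotation identity)

Let $e_j$ be the $j$th coordinate vector, and write $D_j$ for $D_A$ with $A=xe_j^\top-e_jx^\top$. Rotation invariance gives $\mathbb E[D_jF]=0$ for every $C^1$ function $F$ of $\Phi$. Compactness justifies differentiating under the expectation. In particular,

$$\sum_jw_j\,\mathbb E\,D_j\big[(Hx)_j\,\psi(g)\big]=0. \tag{7}$$

By Lemma 3.2(d),

$$D_j(Hx)_j=(Hx)_j\big((J-J^\top)x\big)_j-J_{jj}\,h+H_{jj}\,x^\top Jx,$$

$$D_jg=2(y^\top Jx)(Hy)_j-2(y^\top Je_j)(x^\top Hy).$$

Sum the first line with weights $w_j$. Its last term drops out because $\operatorname{Tr}(WH)=0$. Since $HW(J-J^\top)=R-SL$, we get

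$$\sum_jw_jD_j(Hx)_j=r-sh.$$

Sum the second line with weights $w_j(Hx)_j$. Since $JWH=WH-R$, we get

$$\sum_jw_j(Hx)_jD_jg=2\Gamma.$$

The product rule now turns Equation 7 into Equation 4. ∎

## B. Proofs: Approximate Results

Sections B.1–B.3 prove Theorem 4.1. In the first two, $\delta=0$, $M$ is finite, and $x,y$ are deterministic unit vectors.

### B.1. Bounding the Fluctuations

Write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. For a random matrix $X$, define the norm

$$\|X\|_*=\max_{x,y}\|x^\top Xy\|_4.$$

Multiplication on either side by $L$, $N$ or $W$ does not increase it. For symmetric $X$, the maximum is attained with $x=y$. Indeed, the polarization formula

$$\tfrac12(xy^\top+yx^\top)=\tfrac14(x+y)(x+y)^\top-\tfrac14(x-y)(x-y)^\top \tag{8}$$

expresses its left side as a convex combination of matrices $\pm uu^\top$ with $|u|=1$.

Let $m=\|H\|_*$, which is finite by compactness. The definitions and Lemma 3.2(b) give

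$$\|J-I\|_*\le m,\qquad\|S-I\|_*\le2m,\qquad\|R\|_*\le\|S\|_*\le1+2m.$$

Recall that $q-s=\sum_jw_jL_jH_{jj}$. The triangle and Hölder inequalities then give

$$\|s-q\|_4\le qm,\qquad\|r\|_4\le2+4m,\qquad\|\Gamma-(x^\top y)^2\|_2\le4m+5m^2. \tag{9}$$

In the last bound, the two summands of $\Gamma$ contribute $3m+2m^2$ and $(1+3m)m$.

Choose $x=y$ with $\|h\|_4=m$, and take $\psi(t)=t^3$ in Equation 4. Since $s\ge q/2$,

$$\frac q2m^4\le(2+4m)m^3+6(1+4m+5m^2)m^2\le6m^2\left(1+\tfrac52m\right)^2.$$

Hence $m\sqrt{q/12}\le1+\frac52m$. For $q>300$ we have $\frac52\le\frac12\sqrt{q/12}$, and therefore

$$qm^2\le48,\qquad m\le\tfrac25. \tag{10}$$

### B.2. The Mean and Covariance

Now let $x,y$ be arbitrary unit vectors. Taking $\psi(t)=1$ in Equation 4 gives

$$q\,|\mathbb Eh|=\big|\mathbb Er+\mathbb E[(q-s)h]\big|\le2+4m+qm^2\le52. \tag{11}$$

Taking $\psi(t)=t$ gives

$$\begin{aligned}\big|q\,\mathbb E[hg]-2(x^\top y)^2\big|&=\big|\mathbb E[rg]+\mathbb E[(q-s)hg]+2\,\mathbb E[\Gamma-(x^\top y)^2]\big|\\&\le(2+4m)m+qm^3+8m+10m^2\le64m.\end{aligned}$$

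Combining these bounds,

$$\big|q\operatorname{Cov}[h,g]-2(x^\top y)^2\big|\le64m+\frac{52^2}q\le\frac{600}{\sqrt q}.$$

The expression inside the absolute value is the bilinear form

$$q\operatorname{Cov}[\operatorname{Tr}(HX),\operatorname{Tr}(HY)]-2\operatorname{Tr}(XY)$$

at $X=xx^\top$ and $Y=yy^\top$. By Equation 8, the same bound holds at $X=\frac12(e_ie_j^\top+e_je_i^\top)$ and $Y=\frac12(e_ke_l^\top+e_le_k^\top)$. That is,

$$\big|q\operatorname{Cov}[H_{ij},H_{kl}]-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}\big|\le\frac{600}{\sqrt q}.$$

Since $T_{ij}=\delta_{ij}L_i+L_i(1-L_j)H_{ij}$, this is Equation 6. Equation 11 with $x=e_i$ is the diagonal case of Equation 5.

Finally, negating row $a$ of $\Phi$ preserves its law and multiplies $T_{ij}$ by $(-1)^{\delta_{ia}+\delta_{ja}}$. Every moment in which an index occurs an odd number of times therefore vanishes. This gives the off-diagonal case of Equation 5 and the last claim of the theorem.

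### B.3. The Ridge and the Limit $M\to\infty$

Let $\lambda^{(M)}$ be the spectrum at size $M$, and put $\mu_i=\lambda_i^{(M)}+\delta/M$ for $i\le M$. Tildes will denote the ridgeless problem with spectrum $\mu$. Since $\Phi^\top\Phi=MI$, Equation 1 gives

$$T_{ij}=\frac{\lambda_i^{(M)}}{\mu_i}\,\tilde T_{ij},$$

and the prefactor tends to 1.

We have $\sum_i\mu_i\to\sum_i\lambda_i+\delta$ and $\mu\to\lambda$ in $\ell^2$. Hence, for each $c>0$,

$$\sum_i\frac{\mu_i}{\mu_i+c}=\frac1c\sum_i\mu_i-\frac1c\sum_i\mu_i\frac{\mu_i}{\mu_i+c}\;\longrightarrow\;\sum_i\frac{\lambda_i}{\lambda_i+c}+\frac\delta c.$$

These functions are strictly decreasing in $c$, so $\tilde C\to C$. It follows that $(\tilde L_i)\to(L_i)$ in $\ell^2$ and that $\tilde q\to q$. Section B.2 thus applies to $\tilde T$ for large $M$, and its bounds pass to the limit. This completes the proof of Theorem 4.1. ∎

### B.4. Proof of Proposition 4.2

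Put $h=H_{ii}$ and $\rho=C_i/C$. Equation 3 gives

$$\rho-1=\frac{-h}{1+(1-L_i)h},\qquad h=\frac{1-\rho}{L_i+(1-L_i)\rho}.$$

Thus $\rho\to1$ in probability exactly when $h\to0$ in probability. If $q\to\infty$, this holds by Equation 10.

For the converse, we first bound $\mathbb Es$ for arbitrary $q$. When $x=e_j$, we have $|r|=|R_{jj}-L_jS_{jj}|\le S_{jj}$. Equation 4 with $\psi=1$ then gives $\mathbb E[sH_{jj}]\ge-\mathbb ES_{jj}$. Summing with weights $w_jL_j$ and using Lemma 3.2(c),

$$\mathbb E[s(q-s)]\ge-\mathbb E\operatorname{Tr}(WS)\ge-2\,\mathbb Es.$$

Hence $(\mathbb Es)^2\le\mathbb E[s^2]\le(q+2)\mathbb Es$, and so $\mathbb Es\le q+2$.

Now suppose that $h\to0$ in probability, and fix $\varepsilon\in(0,1)$. Apply Equation 4 with $x=y=e_i$ and

$$\psi(t)=t\,\big(\max\{0,\,1-t^2/\varepsilon^2\}\big)^2.$$

The left side is at most $\varepsilon^2(q+2)$. On the event $|h|\le1$, Lemma 3.2(b) gives $|r|\le2$ and $\Gamma=1+O(|h|)$. Outside this event, $\psi(h)=\psi'(h)=0$. The right side therefore tends to 2 by bounded convergence. Thus $\liminf(q+2)\ge2/\varepsilon^2$ for every $\varepsilon$, and $q\to\infty$. ∎
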